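# GENERALIZATION ERROR OF A THREE LAYERED NEURAL NETWORK TRAINED ON THE COORDINATE AXES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we ask whether a three layered tanh network, trained by Bayesian estimation on inputs with only one nonzero coordinate, predicts correctly on other inputs. The network has $N\ge2$ inputs, one output, no biases and $h$ redundant hidden units. For $h\ge3$, such data cannot identify the true function. Nevertheless, if the true network is generic and $N\ge6$ or $h\ge26$, the Gibbs generalization error off the axes is $n^{-\gamma+o(1)}$ with $\gamma>0$, and we obtain $\gamma$ exactly. For $N\ge6$, it equals $1$ up to $h=N^2-4$, falls to $3/(2N+1)$ at $h=N^2$, and then behaves like $3/(2\sqrt h)$. The Bayes generalization error lies between $n^{-2\gamma-o(1)}$ and $n^{-\gamma+o(1)}$. For true networks with some zero input weights, otherwise generic, we obtain $\gamma$ above an explicit width. An example shows that a network of the correct size can fail to learn a function which all sufficiently wide networks learn.

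**KEY WORDS**

Generalization error, extrapolation, non-regular learning machines, Bayesian estimate, resolution of singularities, zeta function.

## 1 Introduction

Layered neural networks are non-regular learning models. When training and test inputs have the same distribution, their Bayesian generalization error has the main term $\lambda/n$, where $n$ is the number of samples and $-\lambda$ is the maximum pole of a zeta function [1, 2]. The size of the network affects the constant $\lambda$, but not the power of $n$.

Consider the learning model and the true function
$$f(x,w)=\sum_{i=1}^{H}a_i\tanh(b_i\cdot x),\qquad f^*(x)=\sum_{\ell=1}^{r}a^*_\ell\tanh(b^*_\ell\cdot x),$$
where $x\in\mathbb R^N$, $N\ge2$, $H\ge1$ and $h=H-r\ge0$. Aoyagi and Watanabe [3] studied the zeta function of a polynomial which, for this network, is
$$\Phi(w)=\sum_{j=1}^N\sum_{m=1}^{H+r}F_{jm}^2,\qquad F_{jm}=\sum_{i=1}^Ha_ib_{ij}^{2m-1}-\sum_{\ell=1}^ra^*_\ell (b^*_{\ell j})^{2m-1}.\tag{1}$$
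They obtained its maximum pole for two hidden units and any numbers of inputs and outputs.

The polynomial (1) has no mixed terms such as $\sum_ia_ib_{i1}^2b_{i2}$. It measures the error only on the coordinate axes (Lemma 3). Thus it is equivalent to the Kullback function of an experiment which varies one input at a time. This suggests our question. *Does a network trained in such an experiment learn what happens when the inputs vary together, and how fast?*

The data alone do not settle this. The function
$$a\{\tanh(b_1x_1+b_2x_2)-\tanh(b_1x_1)-\tanh(b_2x_2)\}$$
vanishes on every axis. So for $h\ge3$, there is a continuum of wrong functions with exactly the same likelihood as $f^*$.

We use the following setting.

- The *a priori* density $\psi(w)$ is smooth and positive on $W=[-R,R]^d$, where $d=H(N+1)$. All true weights have absolute value less than $R$.
- The training inputs are drawn independently from a distribution $q_0$. Its support is compact, lies in the union of the axes, and meets each axis in infinitely many points.
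- The outputs are $y=f^*(x)+\eta$ with independent standard normal noise $\eta$. The model $p(y|x,w)$ is normal with mean $f(x,w)$ and variance $1$.
- The test inputs have a probability density $q_1(x)$ on $\mathbb R^N$ with compact support.

Put $\Delta(x,w)=f(x,w)-f^*(x)$. The Kullback function for the test inputs is
$$K(w)=\frac12\int\Delta(x,w)^2q_1(x)\,\mathrm dx .$$
Let $\langle\cdot\rangle$ be the *a posteriori* average, $E_n$ the expectation over training samples, and $q(y|x)$ the true conditional density. The Gibbs and Bayes generalization errors are
$$G_g(n)=E_n\langle K(w)\rangle,\qquad G(n)=E_n\int q(y|x)\log\frac{q(y|x)}{\langle p(y|x,w)\rangle}\,q_1(x)\,\mathrm dx\,\mathrm dy .$$
Define two zeta functions
$$J_\nu(z)=\int_W\Phi(w)^zK(w)^\nu\psi(w)\,\mathrm dw,\qquad\nu=0,1,$$
with maximum poles $-\lambda_\nu$. We show that $G_g(n)=n^{-(\lambda_1-\lambda_0)+o(1)}$. The exponent is a difference, so upper bounds for $\lambda_0$ and $\lambda_1$ say nothing about it. Both exact values are needed.

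For one input and one output, $\lambda_0$ is known for all widths [4, 5]. For several inputs with a density, later work includes the mixed terms and gives exact values for few hidden units and upper bounds in general [6, 7, 8]. These papers use one distribution for training and testing. Yamazaki et al. [9] studied different training and test distributions, but their upper bound requires a bounded ratio of the two densities. Here the two distributions are mutually singular.

In this paper, we obtain $\lambda_0$ and $\lambda_1$ for generic true networks and all but finitely many pairs $(N,h)$. We do not construct a resolution of singularities. We bound the contribution of every divisor of any resolution by the Jacobian of a randomly chosen system of functions.

## 2 Resolution of singularities

In this section, we recall the resolution theorem and derive the inequality which replaces explicit blowing up.

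**Theorem** (Hironaka [10]; see [2, Theorem 2.3]). *Let $F\not\equiv0$ be real analytic near a point of $\mathbb R^d$. There is a proper analytic map $\mu$ from a manifold onto a neighborhood of that point, which is an isomorphism outside $F^{-1}(0)$, such that in suitable local coordinates $\xi$, both $F\circ\mu$ and $\det\mu'$ are monomials times nonvanishing functions.*

For a bounded measurable function $\varphi\ge0$, put
$$V[\varphi](\epsilon)=\int_{\Phi\le\epsilon^2}\varphi\psi\,\mathrm dw .$$
It is a standard consequence of the theorem [2] that $J_\nu$ is meromorphic, that $\lambda_\nu$ is the supremum of the $\lambda$ with $\int\Phi^{-\lambda}K^\nu\psi\,\mathrm dw<\infty$, and that
$$V[K^\nu](\epsilon)=\epsilon^{2\lambda_\nu+o(1)}\quad(\epsilon\to0).\tag{2}$$

Apply the theorem to $\Phi K$. Let $E=\{\xi_l=0\}$ be a coordinate hyperplane of a chart, along which $\Phi\circ\mu$ vanishes to order $2k_E>0$. For an analytic function $\varphi(w)$, define
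$$v(\varphi)=\frac{\operatorname{ord}_E(\varphi\circ\mu)}{k_E},\qquad A=\frac{1+\operatorname{ord}_E\det\mu'}{k_E}.$$
Then $v$ is a valuation, and $v(F_{jm})\ge1$ because $F_{jm}^2\le\Phi$. Differentiating under the integral gives $v(K)\ge2\inf_xv(\Delta(x,\cdot))$.

**Lemma 1.** *If $A+\nu\,v(K)\ge2\lambda$ for every $E$, then $\lambda_\nu\ge\lambda$.*

*Proof.* Finitely many charts cover the part over $W$. In each of them, $\Phi^{-\lambda'}K^\nu|\det\mu'|$ is comparable to a monomial, whose exponents exceed $-1$ if $\lambda'<\lambda$. ∎

Let $\varphi_1,\dots,\varphi_k$ be polynomials whose Jacobian determinant $\mathcal J$ with respect to $k$ specified variables is not identically zero. We call $\sum_iv(\varphi_i)-v(\mathcal J)$ their *score*. Let $A_0$ be the supremum of the scores of $H$ polynomials in $a$, with respect to $a$. Let $A_j$ be the supremum of the scores of $H$ polynomials in $(a,b_{1j},\dots,b_{Hj})$, with respect to $(b_{1j},\dots,b_{Hj})$.

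**Lemma 2.** $A\ge A_0+A_1+\dots+A_N$.

*Proof.* This is the familiar fact that logarithmic differential forms have at most simple poles. Take $d$ polynomials with Jacobian $\mathcal J\ne0$. In the Jacobian matrix of $(\varphi_i\circ\mu)$, multiply the $l$-th column by $\xi_l$. Then the $i$-th row vanishes along $E$ at least to the order of $\varphi_i\circ\mu$. Hence $v(\mathcal J)+A\ge\sum_iv(\varphi_i)$. Apply this to the union of $N+1$ systems as above, whose Jacobian matrix is block triangular. ∎

## 3 Main Results

Let $c$ be the piecewise linear function with $c(k^2)=k$ for $k=0,1,2,\dots$, that is,
$$c(t)=k+\frac{t-k^2}{2k+1}\qquad(k^2\le t\le(k+1)^2).$$
It is concave, and $c(H)/2$ is the value of $\lambda_0$ for $N=1$, $r=0$ [4]. Set
$$B(t)=(N-2)c(t)+c(t+2)+c(t+4).$$

We assume the following conditions, which are void for $r=0$.

**(G1)** $a_1^*,\dots,a_r^*$ are linearly independent over $\mathbb Q$.

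**(G2)** No vector $b^*_\ell$ is zero, and for each $j$, the nonzero numbers among $|b^*_{1j}|,\dots,|b^*_{rj}|$ are distinct.

Let $r_j$ be the number of $\ell$ with $b^*_{\ell j}\ne0$. Put $h_j=H-r_j$ and $h^*=\max_jh_j$. Almost every true parameter satisfies (G1), (G2) and $r_j=r$ for all $j$.

**Main Theorem 1.** *Assume (G1) and (G2). Then the maximum poles are as follows.*

*(a) Suppose that $r_j=r$ for all $j$, and that $N\ge6$ or $h\ge26$. Then $2\lambda_\nu=r(N+1)+\Lambda_\nu$, where*
$$\Lambda_0=\min\{h,Nc(h)\},\qquad\Lambda_1=\begin{cases}h+2,&h\le N^2-4,\\ B(h),&h\ge N^2-3.\end{cases}$$

*(b) Suppose that $r_j<r$ for some $j$, and that $h>\max\{25,(N+1)^2,r\}$. Then*
$$2\lambda_0=r+\sum_{j=1}^N\bigl(r_j+c(h_j)\bigr),\qquad2\lambda_1=2\lambda_0+c(h^*+2)-c(h^*).$$

**Main Theorem 2.** *In the cases (a) and (b) of Main Theorem 1, we have*
$$G_g(n)=n^{-\gamma+o(1)},\qquad n^{-2\gamma-o(1)}\le G(n)\le n^{-\gamma+o(1)},$$
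*where $\gamma=\lambda_1-\lambda_0>0$ is as follows.*

*(a)*

*(i) If $h\le N^2-4$, then $\gamma=1$.*

*(ii) If $N^2-3\le h\le N^2-1$, then $\gamma=\frac{B(h)-h}2<1$.*

*(iii) If $h\ge N^2$, then $\gamma=\frac{c(h+2)+c(h+4)}2-c(h)\le\frac3{11}$, and so $nG(n)\to\infty$. In particular, $\gamma=\frac3{2k+1}$ if $k^2\le h\le(k+1)^2-4$.*

*(b) $\gamma=\frac{c(h^*+2)-c(h^*)}2$. In particular, $\gamma=\frac1{2k+1}$ if $k^2\le h^*\le(k+1)^2-2$.*

We give two examples.

**Example 1.** For $N=10$ and a true network as in (a), the exponents are as follows.

| $h$ | $\le96$ | $97$ | $98$ | $99$ | $100$ | $400$ |
|---|---|---|---|---|---|---|
| $\gamma$ | $1$ | $\approx0.866$ | $\approx0.627$ | $\approx0.385$ | $1/7$ | $3/41$ |

Four more hidden units change the rate from $n^{-1}$ to $n^{-1/7}$.

**Example 2.** Let $N=2$, $R>1$ and
$$f^*(x)=a_1^*\tanh x_1+a_2^*\tanh x_2,$$
where $0<a_2^*<a_1^*$ and $a^*_1/a^*_2$ is irrational. This function is additive, so it seems ideal for training on the axes. However, for the correct size $H=2$, we prove in Section 5 that
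$$\liminf_{n\to\infty}G(n)>0 .$$
For every $H\ge28$, Main Theorem 2 (b) gives $G(n)\to0$. For $H=28$, we have $\gamma=1/11$.

## 4 Proof of Main Theorem 1

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. Constants denoted by $C$, or implied by $\gtrsim$ and $\asymp$, are independent of $w$, $\epsilon$ and $n$.

**Lemma 3.** *For real $t$, $\Delta(te_j,w)$ is a linear combination of the $F_{jm}$ with coefficients analytic in $(t,w)$. On $W$,*
$$\sup_{x\in\operatorname{supp}q_0}\Delta^2\asymp\int\Delta^2\,\mathrm dq_0\asymp\Phi .$$

*Proof.* Put $a_{H+\ell}=-a^*_\ell$, $b_{H+\ell}=b^*_\ell$, $z_i=b_{ij}^2$ and $T(t,z)=\tanh(t\sqrt z)/\sqrt z$. Newton's interpolation formula in $z$ gives
$$\Delta(te_j,w)=\sum_{m=1}^{H+r}T[t;z_1,\dots,z_m]\sum_{i=1}^{H+r}a_ib_{ij}\prod_{l<m}(z_i-z_l),$$
where $T[\,\cdot\,]$ denotes divided differences. The inner sums are obtained from $(F_{jm})_m$ by a unitriangular polynomial matrix.

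All odd Taylor coefficients of $\tanh$ are nonzero, so the $m$-th divided difference vanishes to order exactly $2m-1$ at $t=0$. These analytic functions of $t$ are therefore linearly independent on any infinite bounded set. Their Gram matrix for $q_0$ on the $j$-th axis is positive definite and continuous on the compact set $W$. ∎

### Step 1. Upper bounds for $\lambda_0$ and $\lambda_1$

By (2), it suffices to find large regions on which $\Phi=O(\epsilon^2)$. We rescale the weights, in the manner of [11].

**(I) Small output weights.** Let $(a_\ell,b_\ell)$ be within $\epsilon$ of $(a_\ell^*,b^*_\ell)$ for $\ell\le r$, and let $|a_i|\le\epsilon$ for $i>r$. The volume is $\asymp\epsilon^{r(N+1)+h}$. In the rescaled variables, $\epsilon^{-2}K$ converges to a continuous function which is not identically zero. Hence
$$2\lambda_\nu\le r(N+1)+h+2\nu .$$

**(II) Small input weights.** We need this region in (b), and in (a) for $h\ge N^2-3$. In both cases $h\ge26$.

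Let $I_j$ consist of the units $i>r$ and the units $\ell\le r$ with $b^*_{\ell j}=0$, so that $|I_j|=h_j$. Given $s_j\in\{0,2,4\}$, put
$$k_j=\lfloor\sqrt{h_j+s_j}\rfloor,\qquad\beta_j=\frac1{2k_j+1}.$$
Require $|a_\ell-a^*_\ell|\le\epsilon$ for $\ell\le r$, and $|b_{\ell j}-b^*_{\ell j}|\le\epsilon$ for $\ell\notin I_j$. Write $b_{ij}=\epsilon^{\beta_j}b'_{ij}$ for $i\in I_j$, and require
$$\Bigl|\sum_{i\in I_j}a_i(b'_{ij})^{2m-1}\Bigr|\le\epsilon^{1-(2m-1)\beta_j},\qquad1\le m\le k_j.\tag{3}$$
Then $\Phi=O(\epsilon^2)$ for bounded $b'$.

We keep $(a,b')$ in a small fixed neighborhood of the following base point. Let $k=\max_jk_j$. Since $k\le\sqrt{2h+4}$, we have $2k+3\le h$. For each $l=1,\dots,k$, give two redundant units the output weights $\pm R/2$ and the vector $b'=(l,\dots,l)$. Then continue as follows.

- In (a), give three more redundant units the weights $R/2,-R/2,-R/2$ and the vectors $b'=e_1+e_2,\ e_1,\ e_2$.
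- In (b), renumber so that $h_1=h^*$ and $b^*_{11}=0$. Put $b'_{11}=1$, and give one more redundant unit the weight $-a_1^*$ and the vector $b'=e_1$.

Put $a_\ell=a^*_\ell$ for $\ell\le r$, and let all remaining coordinates of the base point be zero.

The sums in (3) vanish at the base point. Their differentials in $b'$ are independent there, by a Vandermonde determinant formed from the $k$ pairs. Hence the region has volume $\asymp\epsilon^{\omega}$, where
$$\omega=r+\sum_j\bigl(r_j+h_j\beta_j+k_j-k_j^2\beta_j\bigr)=r+\sum_j\bigl(r_j+c(h_j+s_j)-s_j\beta_j\bigr).$$
Taking all $s_j=0$, and using (I) as well, we get the required bound for $\lambda_0$.

For $\lambda_1$ in (a), take $(s_j)=(4,2,0,\dots,0)$. Then $\beta_1\le\beta_2\le\beta_j$ for $j\ge3$. On the region, Lemma 3 gives
$$\Delta=\sum_{i>r}a_i\Bigl\{\tanh(b_i\cdot x)-\sum_j\tanh(b_{ij}x_j)\Bigr\}+O(\epsilon).$$
So $\epsilon^{-2\beta_1-\beta_2}\Delta$ differs by $o(1)$ from a cubic form in $x$. Its coefficient of $x_1^2x_2$ is $-\sum_{i>r}a_i(b'_{i1})^2b'_{i2}$, which is close to $-R/2$.

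For $\lambda_1$ in (b), take $(s_j)=(2,0,\dots,0)$. Then $\beta_1\le\beta_j$ for all $j$, and $\epsilon^{-\beta_1}\Delta$ is uniformly close on $\operatorname{supp}q_1$ to the nonzero function $a_1^*x_1(\tanh'(b_1^*\cdot x)-1)$.

In both cases $K\gtrsim\epsilon^{\sum_js_j\beta_j}$. Therefore $2\lambda_1\le r+\sum_j(r_j+c(h_j+s_j))$, as required.

For the lower bounds, we fix $E$ as in Section 2 and use Lemmas 1 and 2. Put
$$\tau_i=\max\{0,1-v(a_i)\}\in[0,1],$$
and call the unit $i$ *heavy* if $\tau_i=1$.

### Step 2. Clusters on one axis

Fix $j$. As in Lemma 3, add to the $H$ units the $r_j$ *true points* $H+\ell$ with $b^*_{\ell j}\ne0$. Near a general point of $E$, on one side of $E$, the functions $b_{ij}$ and $b_{ij}\pm b_{i'j}$ ($i\ne i'$) have constant nonzero signs. Let $\sigma_i$ be the sign of $b_{ij}$, and put
$$u_i=\sigma_ib_{ij},\qquad\alpha_i=\sigma_ia_i .$$
The $u_i$ are positive and totally ordered there. Since $0<\varphi<\varphi'$ implies $v(\varphi)\ge v(\varphi')$, we have $v(u_i+u_{i'})=\min\{v(u_i),v(u_{i'})\}$.

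For $t\ge0$, the relation $v(u-u')>t$ divides $\{0\}\cup\{u_i\}$ into *blocks of level $t$*. Each block is an interval for the order. The blocks of level $0$ are called *clusters*. By (G2), the point $0$ and the true points lie in different clusters. We call these the *zero cluster* and the *true clusters*, and call all other clusters *free*.

Let $\mathcal O$ be the ring of rational functions of $w$ with $v\ge0$. We claim that for every cluster $\mathcal C$,
$$v\Bigl(\sum_{i\in\mathcal C}\alpha_iP(u_i)\Bigr)\ge1,\tag{4}$$
where $P\in\mathcal O[u]$ is arbitrary for a nonzero cluster and odd for the zero cluster.

First, the sum over all points has $v\ge1$ for every odd polynomial over $\mathcal O$. Indeed, reduction modulo $u\prod_i(u^2-u_i^2)$ expresses it by the $F_{jm}$. For a nonzero cluster, the polynomials
$$\prod_{i\in\mathcal C}(u-u_i)\qquad\text{and}\qquad\prod_{i\notin\mathcal C}(u-u_i)\prod_i(u+u_i)$$
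have a resultant which is a unit of $\mathcal O$. So some $Q\in\mathcal O[u]$ is congruent to $P$ modulo the first and to $0$ modulo the second. The odd polynomial $Q(u)-Q(-u)$ gives (4). For the zero cluster, argue in the same way with $P(u)/u$, $\prod_{i\in\mathcal C}(u^2-u_i^2)$ and $\prod_{i\notin\mathcal C}(u^2-u_i^2)$, as polynomials in $u^2$.

By (4) with $P=1$, every true cluster contains a heavy unit. Choose one in each, and call it an *anchor* of the axis $j$. There remain $h_j$ non-anchor units.

### Step 3. The inequality for one axis

**Lemma 4.** *Let $g\ge\max\{26,h_j\}$ be an integer, and let sums run over the non-anchor units of the axis $j$. Then*
$$A_j\ge r_j+\frac{c(g)}g\sum_i\tau_i.\tag{5}$$
*If $\iota$ is a non-anchor unit, $0\le s\le4$ and $c(g+s)-c(g-1)\le\pi\le\frac12$, then*
$$A_j+s\,v(b_{\iota j})\ge r_j+\pi\tau_\iota+\frac{c(g+s)-\pi}{g-1}\sum_{i\ne\iota}\tau_i.\tag{6}$$

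*Proof.* We prove (6). The choice $s=0$, $\pi=c(g)/g$ is admissible by concavity. It needs no distinguished unit and gives (5).

*A system of functions.* Let $S$ be a set of units and true points which contains no whole nonzero cluster. For each cluster $\mathcal C$, put $k=|S\cap\mathcal C|$ and choose functions as follows.

For the zero cluster, take $\sum_{i\in\mathcal C}\alpha_iu_i^{2m-1}$ for $1\le m\le k$, and the differences of consecutive points of $\mathcal C\setminus S$, including the point $0$. Up to a nonzero constant, the Jacobian is
$$\prod_i\alpha_i\prod_{i<i'}(u_i^2-u_{i'}^2),\qquad i,i'\in S\cap\mathcal C .$$

For a nonzero cluster, choose $o\in\mathcal C\setminus S$. Take $\sum_{i\in\mathcal C}\alpha_i(u_i-u_o)^m$ for $1\le m\le k$, and the differences of consecutive points of $\mathcal C\setminus S$. If $\mathcal C$ is free, take also $u_o$. The functions $u_i-u_o$ ($i\ne o$), together with $u_o$ in the free case, are affine coordinates for the variables of this cluster. This also holds for a true cluster, where exactly one $u_i$ is constant. In these coordinates, the Jacobian is a nonzero constant times
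$$\prod_i\alpha_i\prod_{i<i'}(u_i-u_{i'}),\qquad i,i'\in S\cap\mathcal C .$$

Together we have $H$ polynomials, and their Jacobian is the product of these Jacobians.

For a block $D$, let $n_D$ be the number of its points other than $0$, and let $k_D=|S\cap D|$. Let $D_t$ be the block of level $t$ containing $0$. The value $v(u_i-u_{i'})$ is the length of the set of levels at which $i,i'$ share a block. The value $v(u_i+u_{i'})$ is the length of the set of levels at which both lie in $D_t$. So (4) gives
$$A_j\ge\sum_{i\in S}\bigl(1-v(\alpha_i)\bigr)+\int_0^\infty\Bigl\{n_{D_t}-k_{D_t}^2+\sum_{D\ne D_t}\Bigl[(n_D-k_D-1)_+-\binom{k_D}2\Bigr]\Bigr\}\mathrm dt,\tag{7}$$
where $D$ runs over the blocks of level $t$.

*Probabilities.* Let $\tilde c$ be the piecewise linear function with $\tilde c(k(k+3)/2)=k$ for $k=0,1,\dots$. It is concave, with slopes at most $1/2$. Since $k(k+3)/2\le k^2-4$ for $k\ge5$, comparison of the inverse functions gives $c(t+4)\le\tilde c(t)$ for $t\ge20$.

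Give each anchor and each true point the number $p_i=1/2$. Put $p_\iota=\pi$, and $p_i=(c(g+s)-\pi)/(g-1)$ for the other units. Write $p(T)=\sum_{i\in T}p_i$. Every set $T$ of non-anchor units satisfies
$$p(T)\le\tilde c(|T|),\qquad p(T)\le c\bigl(|T|+s\,1_{\iota\in T}\bigr).\tag{8}$$
By concavity, we only have to check the extreme sizes. For $\iota\notin T$, these are $0$ and $g-1$, and $c(g+s)-\pi\le c(g-1)\le\tilde c(g-1)$. For $\iota\in T$, they are $1$ and $g$, and we have $\pi\le1/2=\tilde c(1)$ and $c(g+s)\le\tilde c(g)$.

Now replace $p_i$ by $0$ for every unit with $\tau_i=0$. This preserves (8). A block $D\not\ni0$ contains $m\le2$ points which are anchors or true points. So if $n_D\ge2$,
$$p(D)\le\frac m2+\tilde c(n_D-m)\le1+\tilde c(n_D-2).\tag{9}$$

*The random set.* We use systematic sampling [12]. Place half-open intervals of lengths $p_i$ end to end, in the order of the $u_i$. Take $U$ uniformly in $[0,1)$, and let $i\in S$ if its interval meets $U+\mathbb Z$. Then $i\in S$ with probability $p_i$. Since blocks are intervals, every $k_D$ has mean $p(D)$ and takes only the values $\lfloor p(D)\rfloor$ and $\lceil p(D)\rceil$.

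This $S$ contains no whole nonzero cluster. For $n_{\mathcal C}\ge2$, (9) gives $p(\mathcal C)\le n_{\mathcal C}-1$. A nonzero cluster with one point is free, and (4) gives $\tau_i=0$ there.

Take the mean of (7). The first sum has mean $r_j+\sum p_i\tau_i$, summed over non-anchor units.

Each bracket in (7) has nonnegative mean. This is clear if $p(D)\le1$. Otherwise $k'=k_D-1\ge0$, and the bracket is at least $n_D-2-k'(k'+3)/2$. The mean of this is $n_D-2-\tilde c^{-1}(p(D)-1)$, which is nonnegative by (9).

Finally, $k_{D_t}^2$ has mean $c^{-1}(p(D_t))\le n_{D_t}+s\,1_{\iota\in D_t}$ by (8), and $\int_0^\infty1_{\iota\in D_t}\mathrm dt=v(b_{\iota j})$. This proves (6). ∎

### Step 4. The output weights

By (4) with $P=1$, the following affine forms in $a$ have $v\ge1$:
$$L_{j\ell}=\sum_{i=1}^H\chi_{j\ell}(i)a_i-a^*_\ell\quad(b^*_{\ell j}\ne0),\qquad\qquad\sum_{i\in\mathcal C}\sigma_ia_i\quad(\mathcal C\text{ free}).$$
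Here $\chi_{j\ell}(i)=\pm1$ if $v(b_{ij}\mp b^*_{\ell j})>0$, and $\chi_{j\ell}(i)=0$ otherwise. We call their rational linear combinations *relations*. Since a nonzero constant has $v=0$, we have the following.

$(*)$ *A relation which contains no heavy variable has constant term zero.*

Suppose that $k$ relations have an invertible coefficient matrix on a set $I$ of $k$ units. The score of these relations together with the $a_i$, $i\notin I$, gives
$$A_0\ge H-\sum_{i=1}^H\tau_i+\sum_{i\in I}\tau_i.\tag{10}$$

### Step 5. The case (a)

Call a unit $i$ *aligned* if there is a vector $\beta\in\{0,\pm b_1^*,\dots,\pm b_r^*\}$ with $v(b_{ij}-\beta_j)>0$ for all $j$. Let $\delta$ be the largest $\tau_i$ of a non-aligned unit, with $\delta=0$ if there is none. Put $\Theta=\sum_i\tau_i-r$. On every axis, $\Theta$ is the sum of $\tau_i$ over the $h$ non-anchor units.

**Claim 1.** $A_0\ge H-\Theta+\delta$. *If $\delta>0$, every axis has a non-anchor unit with $\tau_i=\delta$.*

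For $\delta=0$, use $L_{11},\dots,L_{1r}$ and the anchors of the first axis in (10).

Let $\delta>0$. The relations $L_{j\ell}-L_{1\ell}$ and those of the free clusters have no constant term and contain no aligned variable. Conversely, a unit occurring in none of them is aligned. So one of them, say $L'$, contains a non-aligned unit $\iota$ with $\tau_\iota=\delta$.

If $\delta<1$, the anchors are aligned. We may then add $L'$ to the relations and $\iota$ to $I$, since the matrix is block triangular.

If $\delta=1$, suppose that a rational combination $\rho L'+\sum_\ell\rho_\ell L_{1\ell}$ contains no heavy variable. By $(*)$ and (G1), all $\rho_\ell$ vanish, and then $\rho=0$. Thus these $r+1$ relations are independent on the heavy variables, and $I$ can consist of $r+1$ heavy units. This proves Claim 1.

If $\delta<1$, all heavy units are aligned, and we choose the same anchors on every axis.

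**Claim 2.** *If $\delta<1$, then $v(K)\ge2m$, where $m$ is the minimum of $1-\delta$ and all the numbers*
$$1-\tau_i+2v(b_{ij})+v(b_{ij'})\qquad(i\text{ non-anchor},\ j\ne j').\tag{11}$$

Let $Z$ be the set of units lying in the zero cluster on every axis. A non-anchor unit $i\notin Z$ has $v(a_i)\ge m$, because either it is non-aligned or all its $v(b_{ij})$ vanish.

After renumbering and sign changes $(a_i,b_i)\to(-a_i,-b_i)$, the anchors are the units $\ell\le r$, with $v(b_{\ell j}-b^*_{\ell j})>0$. Then (4) with $P=1$ and $P=u-|b^*_{\ell j}|$ gives
$$v(a_\ell-a^*_\ell)\ge m,\qquad v(b_{\ell j}-b^*_{\ell j})\ge m .$$
Hence $\Delta(x,w)\equiv\sum_{i\in Z}a_i\tanh(b_i\cdot x)$ for every $x$, modulo terms with $v\ge m$. By Lemma 3, we may subtract $\sum_j\Delta(x_je_j,w)$ and obtain
$$\Delta(x,w)\equiv\sum_{i\in Z}a_i\Bigl\{\tanh(b_i\cdot x)-\sum_j\tanh(b_{ij}x_j)\Bigr\}.$$
Every monomial in the Taylor series of the braces has degree at least $3$ in $b_i$ and involves at least two coordinates. So its value is at least $\min_{j\ne j'}\{2v(b_{ij})+v(b_{ij'})\}$. This proves Claim 2.

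Put $A'=A-r(N+1)$.

**The bound for $\lambda_0$.** Use (5) with $g=\max\{h,N^2\}$. Since $Nc(g)\le g$ and $\Theta\le h$,
$$A'\ge h-\Bigl(1-\frac{Nc(g)}g\Bigr)\Theta\ge\frac{hNc(g)}g=\Lambda_0 .$$

**The bound for $\lambda_1$.** We have $B(t)\le Nc(t)+6/11$ for $t\ge25$. For $N\ge6$, the function $B(t)-t$ decreases on $t\ge N^2-4$, and
$$B(N^2-4)-(N^2-2)=\frac4{2N-1}>0,$$
$$B(N^2-3)-(N^2-1)=\frac1{2N+1}-\frac{N-4}{2N-1}<0 .$$
It follows that $\Lambda_1\le\Lambda_0+2\le h+2$ throughout the case (a).

We must show $A'+v(K)\ge\Lambda_1$. This is now clear if $v(K)\ge2$. Otherwise, by Claim 2, one of the following holds. The second holds trivially when $\delta=1$.

**(I)** We have $\delta<1$, and $v(K)$ is at least twice the number (11) for some $\iota,j,j'$. Put $\kappa=3$ and $\tau=\tau_\iota$. Put $s_j=4$ and $s_{j'}=2$, and let the other $s_l$ be $0$.

**(II)** We have $\delta>0$ and $v(K)\ge2(1-\delta)$. Put $\kappa=2$, $\tau=\delta$ and all $s_l=0$. On each axis, take for $\iota$ the unit given by Claim 1.

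Let $g=\max\{h,N^2-4\}$ and $\pi=\min\{1/2,\kappa/N\}$. On $[g-1,\infty)$, the slope of $c$ is at most $\min\{1/11,1/(2N-1)\}$. Hence $c(g+s_l)-c(g-1)\le\pi$, and (6) applies on every axis. Put
$$X=N\pi\le\kappa,\qquad Y=\sum_{l=1}^N\frac{c(g+s_l)-\pi}{g-1}.$$
Add the inequalities (6) and Claim 1, and use $0\le\Theta-\tau\le h-1$. In both cases,
$$\begin{aligned}A'+v(K)&\ge h+2-(\kappa-X)\tau-(1-Y)(\Theta-\tau)\\&\ge3-\kappa+X+(h-1)\min\{Y,1\}.\end{aligned}\tag{12}$$

Suppose $Y>1$. Since $Y\le Nc(g-1)/(g-1)\le N/5$, we have $N\ge6$. Then $X=\kappa$, and the right side of (12) is $h+2\ge\Lambda_1$.

Suppose $Y\le1$. Then the right side of (12) is
$$3-\kappa+\sum_lc(g+s_l)-(g-h)Y\ge B(g)-(g-h).$$
The last number is $B(h)$ if $h\ge N^2-3$, and it exceeds $h+2$ if $h\le N^2-4$. This proves (a).

### Step 6. The case (b)

Let $\rho$ be the rank of the relations on the heavy variables. Choose one $L_{j\ell}$ for each $\ell$. By $(*)$ and (G1), these are independent on the heavy variables, so $\rho\ge r$. By (10), $A_0\ge H-\sum_i\tau_i+\rho$.

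Take $g=h_j$ on the axis $j$. We use either (5) on every axis, or (5) on all axes but one and (6) on that axis, with $s=2$ and $\pi=c(h_j+2)-c(h_j-1)$.

Since $h_j-1\ge(N+1)^2$, we have $\pi\le3/(2N+3)<1/2$, and every other coefficient in (5) and (6) is at most $1/(N+1)$. So the coefficients of any one $\tau_i$ add up to at most $1$. The resulting lower bounds are non-increasing in each $\tau_i$, and we may replace every $\tau_i$ by $1$. Put
$$\Gamma=r+\sum_j\bigl(r_j+c(h_j)\bigr),\qquad\theta=c(h^*+2)-c(h^*)<1 .$$
By concavity of $c$, we obtain
$$A\ge\Gamma+\rho-r,\qquad A+2v(b_{ij})\ge\Gamma+\theta\quad(i\text{ non-anchor on the axis }j).\tag{13}$$
The first inequality gives $\lambda_0$. It also gives $A+v(K)\ge\Gamma+\theta$ when $\rho>r$.

Let $\rho=r$, and let $m$ be the minimum of $1$ and the $v(b_{ij})$ occurring in (13). By (13), it suffices to show $v(K)\ge2m$, and we may assume $m>0$.

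Then every non-anchor unit lies in the zero cluster. So there are no free clusters, and $L_{j\ell}=\pm a_i-a^*_\ell$, where $i$ is the anchor. Thus exactly $\rho=r$ units serve as anchors. By $(*)$ and (G1), no unit serves for two different $\ell$, or with two different signs. After renumbering and sign changes, the unit $\ell$ is therefore the anchor for the $\ell$-th true point whenever $b^*_{\ell j}\ne0$, and is a non-anchor on the other axes.

It follows that all $a_\ell-a^*_\ell$, all $b_{\ell j}-b^*_{\ell j}$, and all $b_{ij}$ with $i>r$ have $v\ge m$. Hence $v(K)\ge2m$. This completes the proof of Main Theorem 1. ∎

## 5 Proof of Main Theorem 2

We need the following lemma. Its proof is a two-sided form of the usual prior mass argument for posterior convergence [13].

**Lemma 5.** *Let $\varphi\ge0$ be bounded and measurable, with $V[\varphi](\epsilon)=\epsilon^{2\lambda'+o(1)}$. Then $E_n\langle\varphi\rangle=n^{-(\lambda'-\lambda_0)+o(1)}$.*

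*Proof.* Let $x^{(k)}$ and $\eta_k$ be the training inputs and noises. Put
$$\mathcal L(w)=\exp\sum_{k=1}^n\Bigl(\eta_k\Delta(x^{(k)},w)-\tfrac12\Delta(x^{(k)},w)^2\Bigr),\qquad Z[\varphi]=\int\varphi\mathcal L\psi\,\mathrm dw .$$
Then $\langle\varphi\rangle=Z[\varphi]/Z[1]$. Fix $t>\lambda'$, and note that $\lambda'\ge\lambda_0$.

On $\{\Phi\le1/n\}$, Lemma 3 gives $\Delta(x^{(k)},w)^2\le C/n$. Jensen's inequality on this set gives $Z[\varphi]\ge V[\varphi](n^{-1/2})e^{\zeta-C}$. Here $\zeta$, given the inputs, is a centered normal variable with variance at most $C$. The same holds for the function $1$. So outside an event of probability $O(n^{-t})$,
$$Z[\varphi]\ge n^{-\lambda'-o(1)},\qquad Z[1]\ge n^{-\lambda_0-o(1)}.\tag{14}$$

Let $W_n=\{w\in W:\Phi>C_1(\log n)/n\}$. For fixed $w$, Lemma 3 gives
$$E_n\mathcal L(w)^{1/2}=\Bigl(\int e^{-\Delta^2/8}\,\mathrm dq_0\Bigr)^n\le e^{-n\Phi(w)/C}.$$
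Except with exponentially small probability, $\sum_k|\eta_k|\le n$, and then $\log\mathcal L$ has Lipschitz constant $O(n)$. Apply Markov's inequality at the $O(n^d)$ points of a $1/n$-net of $W_n$. For $C_1$ large, we get $\sup_{W_n}\mathcal L\le Cn^{-t}$ outside an event of probability $O(n^{-t})$.

Since $E_n\mathcal L=1$, the part of $Z[\varphi]$ over $W\setminus W_n$ has mean $n^{-\lambda'+o(1)}$. With (14) and the boundedness of $\varphi$, this gives the upper bound.

Likewise, Markov's inequality gives $Z[1]\le n^{-\lambda_0+o(1)}$ with probability at least $1/2$. With (14), this gives the lower bound. ∎

By (2) and Lemma 5 with $\varphi=K$, we have $G_g(n)=n^{-(\lambda_1-\lambda_0)+o(1)}$. The listed values of $\gamma$ follow from Main Theorem 1. It remains to prove
$$G_g(n)^2\lesssim G(n)\le G_g(n).\tag{15}$$

The right inequality is the convexity of the Kullback divergence. For the left one, choose $t>0$ with $t|\Delta|\le1$ on $\operatorname{supp}q_1\times W$, and fix $x$ and the samples. The means of $\cos(t(y-f^*(x)))$ under $q(y|x)$ and under $\langle p(y|x,w)\rangle$ differ by
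$$e^{-t^2/2}\langle1-\cos t\Delta\rangle\gtrsim\langle\Delta^2\rangle .$$
By Pinsker's inequality, the divergence at $x$ is $\gtrsim\langle\Delta^2\rangle^2$. Averaging over $x$ and the samples, Jensen's inequality gives (15). ∎

**The case of Example 2.** Let $H=2$. The functions $\tanh(b\cdot x)$ are linearly independent for nonzero vectors $b$ which are distinct up to sign [14]. So $K$ vanishes only at the eight copies of the true parameter obtained by permutations and sign changes. At the true parameter,
$$\mathrm dF_{1m}=\mathrm da_1+(2m-1)a_1^*\,\mathrm db_{11}+1_{m=1}\,a_2^*\,\mathrm db_{21},\qquad1\le m\le4,$$
and similarly for $F_{2m}$. These differentials have rank $6$. Hence $V[1_\Omega](\epsilon)\asymp\epsilon^6$ for a small open neighborhood $\Omega$ of the eight points.

On the other hand, the wrong function
$$\frac{a_1^*+a_2^*}2\tanh(x_1+x_2)+\frac{a_1^*-a_2^*}2\tanh(x_1-x_2)$$
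agrees with $f^*$ on both axes. Near its parameter, write $b_{i1}=1+t_i$. The conditions
$$|a_1+a_2-a_1^*|\le\epsilon,\qquad|a_1t_1+a_2t_2|\le\epsilon,\qquad|t_2|\le\epsilon^{1/2}$$
give $F_{1m}=O(\epsilon)$. Three similar conditions, starting with $|a_1-a_2-a_2^*|\le\epsilon$, give $F_{2m}=O(\epsilon)$. So $V[1](\epsilon)\gtrsim\epsilon^5$.

Lemma 5 now gives $E_n\langle1_\Omega\rangle\le n^{-1/2+o(1)}$. Since $K$ has a positive minimum on $W\setminus\Omega$, we have $\liminf G_g(n)>0$. By (15), $\liminf G(n)>0$. ∎

## 6 Conclusion

We have read the polynomial of [3] as the Kullback function for training on the coordinate axes, and have computed how a network with one output generalizes away from them. For a generic true network with $N\ge6$ or $h\ge26$, Bayesian estimation finds the true function, even when the data do not identify it.

The change of rate near $h=N^2$ comes from the two regions of Step 1. Making the redundant output weights small costs the volume $\epsilon^h$, and keeps the error small everywhere. Making the redundant input weights small costs $\epsilon^{Nc(h)}$, and leaves a much larger cubic error which cannot be seen on the axes. The two costs agree at $h=N^2$. This resembles the competition between emptying and merging components in overfitted mixtures [15], but here it changes the power of $n$ in the prediction error.

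Several points remain open. The exponent of the Gibbs error is exact, but that of the Bayes error is only located between $\gamma$ and $2\gamma$, and we have not determined logarithmic factors. The case (a) leaves out the finitely many pairs with $N\le5$ and $h\le25$, and the case (b) leaves out small widths. Networks with several outputs would need a version of Lemma 4 for vector weights $a_i$.
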